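# Sharp Rate–Precision Laws for Hierarchical Control of Nonlinear Systems near Steady Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the input of an abstract system may vary if a nonlinear concrete system is to follow it with precision $\varepsilon$ and inputs bounded by $b$. We consider square control-affine systems of uniform relative degree $r$ that are kept near a compact family of steady motions. The linearizations are assumed stabilizable and free of imaginary zeros, and the abstraction satisfies two nondegeneracy conditions. For small $\varepsilon$ and $1\le b\le\varepsilon^{-1/(3r)}$, and apart from a case in which tracking is exact, we find up to constant factors the largest rate that admits a general approximate alternating simulation relation. Lie brackets of the internal dynamics determine this rate, and a causal interface attains it. For a class of analytic systems, we also give a necessary and sufficient condition for arbitrary precision at a fixed rate when $b$ may grow. Some systems with unstable zeros satisfy it, although their linearizations do not.

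## 1. Introduction

Hierarchical control plans on a simple abstract system and refines the plan for the concrete system through an interface. An approximate simulation relation bounds the resulting output error (Girard and Pappas, 2009). The general approximate alternating simulation (gAAS) relation of Zhong et al. (2024) also involves the abstract input. Huang et al. (2026) extended it to continuous time. For linear systems with bounded inputs, they certify a precision $\varepsilon$ that, when their matching equations hold exactly, is proportional to a bound $\rho$ on the rate of the abstract input. They leave nonlinear systems open.

Nonlinear relations have been obtained by Hamilton–Jacobi analysis (Herbert et al., 2017), sum-of-squares programming (Smith et al., 2019), learning (Li et al., 2026), and invariance equations (Niu et al., 2026). These methods give a certificate for a given pair of systems. They do not tell how the best precision scales with the rate and the actuator bound.

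Unstable zeros are the classical obstacle to precise tracking. They impose an error that no control effort removes, both in linear systems (Qiu and Davison, 1993) and in nonlinear systems whose internal dynamics are driven by the output alone (Seron et al., 1999). Stable inversion avoids this error by previewing the reference (Devasia et al., 1996), but a simulation relation must allow the planner to change course.

Fast oscillations can also act on nonlinear dynamics (Bellman et al., 1985; Fliess et al., 1995; Martínez et al., 2003; Bressan and Rampazzo, 2010). Wang et al. (2026) stabilize unstable internal dynamics by dither in an example, and observe that the required amplitude may rule out arbitrary precision.

This paper determines, up to constants, how much oscillations or any other strategy can gain. All results concern a small neighborhood of a family of steady motions and require Assumption 2.1. The contributions are as follows.

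1. The optimal rate is found for small $\varepsilon$, uniformly in $1\le b\le\varepsilon^{-1/(3r)}$, except in a case where tracking is exact (Theorem 3.4). For fixed $b$, the optimal precision has order $\rho^{r/\max\{\kappa,r-d\}}$. Here $d$ is the relative degree from the rate of the abstract input to the error, and $\kappa\le r$ is computed from Lie brackets.
2. For analytic systems with $r\ge2$, $d\ge r-1$, and no input in the internal dynamics, there is a dichotomy (Theorem 3.6). Either large inputs give arbitrary precision at a fixed rate, or the error has a lower bound independent of $b$.

Compared with the certificates and oscillatory designs above, these results come with matching impossibility statements. The proofs adapt four known tools: the return method with universal nonsingular controls (Coron, 1992; Sontag, 1992), continuation (Sussmann, 1993), privileged coordinates (Bianchini and Stefani, 1990; Bellaïche, 1996), and the integral manifolds of Nagano (1966).

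Section 2 formulates the problem, and Section 3 states the results. Section 4 constructs the interface, and Section 5 proves the impossibility statements. Section 6 gives case studies, and Section 7 concludes.

## 2. Preliminary and problem formulation

### 2.1 Notations

Norms are Euclidean, covectors are rows, and $[f,g]=(\partial g)f-(\partial f)g$. Vector fields act on functions as derivations. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. Unless stated otherwise, they do not depend on $\varepsilon,b,\rho$, or the radius $\delta$ below. We write $X\asymp Y$ for $cY\le X\le CY$.

A matrix $A$ is hyperbolic if it has no eigenvalue on the imaginary axis. By variation of constants, every bounded solution of $\dot\chi=A\chi+g$ on $[0,\infty)$ then satisfies
$$\limsup_{t\to\infty}\|\chi\|\le C_A\limsup_{t\to\infty}\|g\|.\tag{2.1}$$

### 2.2 Preliminary

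The concrete system $\Sigma$ is control-affine, with state $x$, input $u\in\mathbb R^m$, and output $y\in\mathbb R^m$. The abstract system $\hat\Sigma$ has state $\hat x$, output $\hat y$, and input $\hat u$ in a compact convex set $\hat U$ with nonempty interior. Their interconnection is the smooth system
$$\dot z=F(z,\hat u)+G(z,\hat u)u,\qquad e=H(z,\hat u),\tag{2.2}$$
where $\|e\|=\|y-\hat y\|$. The state $z$ is either $(x,\hat x)$ or a relative state obtained by removing a common symmetry.

**Assumption 2.1.**

(i) There is a smooth family of *trims* $(z^*(\hat u),u^*(\hat u))$, $\hat u\in\hat U$, at which $F+Gu^*=0$ and $H=0$. The input is scaled so that $\|u^*\|<1$.

(ii) For frozen $\hat u$, system (2.2) has vector relative degree $(r,\dots,r)$ at each trim.

(iii) Each of these linearizations is stabilizable and has no invariant zero on the imaginary axis.

(iv) The abstraction shares no unstable zero with the plant. That is, with $\tilde F=F+Gu$, the matrix
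$$\mathcal M(\lambda)=\begin{bmatrix}\tilde F_z-\lambda I&G&\tilde F_{\hat u}\\ H_z&0&H_{\hat u}\end{bmatrix}$$
has full row rank at each trim whenever $\operatorname{Re}\lambda>0$.

(v) Put $\xi_i=L_F^{i-1}H$ and $D_i=\partial\xi_i/\partial\hat u$ for $i\le r$. There is $d\in\{1,\dots,r\}$ such that $D_i\equiv0$ for $i<d$ and, if $d<r$, $D_d\ne0$ at some trim.

Suppose, for instance, that $\Sigma$ is invariant under translations of its position $y$ and that $\hat\Sigma$ is the single integrator $\dot{\hat y}=\hat u$. Then (v) holds with $d=\min\{2,r\}$, and (iv) follows from stabilizability.

Complete $\xi=(\xi_1,\dots,\xi_r)$ by coordinates $\eta\in\mathbb R^n$ that vanish at the trims, and put $\xi_{r+1}=L_F^rH+(L_GL_F^{r-1}H)u$. This gives the usual normal form (Isidori, 1995):
$$\begin{aligned}\dot\xi_i&=\xi_{i+1}+D_i\dot{\hat u},\qquad 1\le i\le r,\\ \dot\eta&=q(\xi,\eta,\hat u)+\tilde q(\xi,\eta,\hat u)\xi_{r+1}+D_0\dot{\hat u}.\end{aligned}\tag{2.3}$$
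The zero dynamics are $f_0(\eta,\hat u)=q(0,\eta,\hat u)$, and $A(\hat u)=\partial_\eta f_0(0,\hat u)$ is hyperbolic. Since $\hat U$ is contractible, we may choose $\eta$ smoothly in $\hat u$ so that
$$A=\operatorname{diag}(A_s,A_u),\qquad A_s+A_s^{\mathsf T}\prec0\prec A_u+A_u^{\mathsf T}.\tag{2.4}$$
The stable subspace is denoted by $\mathbb S$.

Fix a sufficiently small $\delta>0$, and let $\mathcal N=\{(z,\hat u):\hat u\in\hat U,\ \|\xi\|,\|\eta\|\le\delta\}$. By (i) and (ii), there is $c_0\in(0,1]$ such that, on $\mathcal N$ and for $b\ge1$,
$$\|\xi_{r+1}\|\le c_0b\ \Rightarrow\ \|u\|\le b\ \Rightarrow\ \|\xi_{r+1}\|\le Cb.\tag{2.5}$$

**Definition 2.2.** A nonempty set $\mathcal R\subseteq\mathcal N$ is an *$\varepsilon$-gAAS relation with rate $\rho$ and input bound $b$* if:

(i) $\|e\|\le\varepsilon$ on $\mathcal R$;

(ii) for every $(z_0,\hat u_0)\in\mathcal R$ and every $\rho$-Lipschitz $\hat u:[0,\infty)\to\hat U$ starting at $\hat u_0$, some measurable $u$ with $\|u\|\le b$ keeps $(z,\hat u)$ in $\mathcal R$.

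Huang et al. (2026, Definition 3.1) ask only for one abstract input. Definition 2.2 asks for all inputs of a given rate, which is the kind of guarantee their Theorem 4.2 provides. Initial states are taken in $\mathcal R$.

Suppose that a causal interface, possibly with memory, maintains these bounds in $\mathcal N$ from some initial state. The pairs $(z,\hat u)$ that it visits then form a relation, because $\rho$-Lipschitz inputs can be concatenated.

### 2.3 Motivation and problem formulation

**Example 1.** Place an inverted pendulum on the double integrator of Huang et al. (2026), and let the track have slope $\vartheta\in[0,\pi/2)$:
$$\ddot y=u,\qquad \ddot\varphi=\sin\varphi-u\cos(\varphi+\vartheta).\tag{2.6}$$
The abstraction is $\dot{\hat y}=\hat u$. After $\varphi$ is rescaled, all slopes have the same linearization, with an unstable zero at $1$. Nevertheless, Section 6 shows that the error in $\mathcal N$ is at least $c\rho$ on a level track, whatever the actuator. On an inclined track, a strong actuator makes it arbitrarily small.

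The problem is to determine $\rho^*(\varepsilon,b)$, the supremum of the rates for which a relation exists. We also write $\varepsilon^*(\rho,b)$ for the infimum of the achievable precisions.

## 3. The optimal rate of an $\varepsilon$-gAAS relation

Let $\mathcal P$ be the space of polynomials in the components of $\xi_1,\dots,\xi_{r+1}$ that have no constant term and are affine in $\xi_{r+1}$. Let $\mathcal Q\subset\mathcal P$ consist of those without $\xi_{r+1}$. Give each component of $\xi_i$ the *weight* $r+1-i$. The total derivative
$$\mathsf TQ=\sum_i(\partial Q/\partial\xi_i)\,\xi_{i+1}$$
preserves degree and lowers weight by one.

Choose monomials $M_1,\dots,M_\ell$ that form a basis of $\mathcal P/\mathsf T\mathcal Q$ in weights up to $3r$. None has weight zero, and those of degree one are the components of $\xi_1$.

**Lemma 3.1.** *There are smooth coordinates $\zeta=\eta+O(\|\xi\|)$ in which*
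$$\dot\zeta=f_0(\zeta,\hat u)+\sum_{\alpha=1}^{\ell}M_\alpha f_\alpha(\zeta,\hat u)+R+E(\xi,\zeta,\hat u)\dot{\hat u},\tag{3.1}$$
*where $R$ is a finite sum of monomials in $\mathcal P$ of weight above $3r$, multiplied by smooth functions of $(\xi,\zeta,\hat u)$.*

**Proof.** Freeze $\hat u$, and let $\mathcal I_j$ denote the sums of this kind with weights at least $j$. Suppose that the desired form holds for weights below $j$, with a remainder in $\mathcal I_j$. This is true for $j=0$ and $\zeta=\eta$. By Taylor expansion in $\xi$, the remainder equals
$$\sum_{\operatorname{wt}M_\alpha=j}M_\alpha f_\alpha(\zeta,\hat u)+\sum_k(\mathsf TQ_k)\,g_k(\zeta,\hat u)\pmod{\mathcal I_{j+1}},$$
where each $Q_k\in\mathcal Q$ has weight $j+1$.

Replace $\zeta$ by $\zeta-\sum_kQ_kg_k$. This cancels the second sum. Every new term contains a factor $Q_k$ and is affine in $\xi_{r+1}$, so it lies in $\mathcal I_{j+1}$. Continue through $j=3r$. Letting $\hat u$ vary adds $E\dot{\hat u}$, where $E=\partial\zeta/\partial\hat u$ at fixed $z$. ∎

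At a trim, the linear part of (3.1) has the form
$$\dot\zeta=A\zeta+B\xi_1+E_0\dot{\hat u}.\tag{3.2}$$

**Lemma 3.2.** *Let $\zeta=\eta+O(\|\xi\|)$ be any coordinates with linear part (3.2). If $pA=\lambda p$, $p\ne0$, and $\operatorname{Re}\lambda>0$, then $pB\ne0$ and $pE_0\ne0$.*

**Proof.** To first order at the trim, $\zeta_z\tilde F=A\zeta+BH$. Differentiating in $(z,u,\hat u)$ and multiplying by $p$ gives
$$(p\zeta_z,\,-pB)\,\mathcal M(\lambda)=(0,\,0,\,\lambda pE_0).$$
Here $p\zeta_z\neq0$. Thus $pB=0$ contradicts stabilizability, and $pE_0=0$ contradicts Assumption 2.1(iv). ∎

An oscillation of $e$ with amplitude $\varepsilon$ and $r$th derivative of order $b$ has time scale
$$\tau=(\varepsilon/b)^{1/r}.$$
Accordingly, the *size* of a monomial $M$ is $b^{\deg M}\tau^{\operatorname{wt}M}$. Let $s_\alpha$ be the size of $M_\alpha$, and put $s_0=1$. A *word* is a string $W=\alpha_1\cdots\alpha_k$ over $\{0,\dots,\ell\}$ with $\alpha_k\ne0$. Its bracket and size are
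$$f_W=[f_{\alpha_1},[\dots,[f_{\alpha_{k-1}},f_{\alpha_k}]\dots]],\qquad s_W=s_{\alpha_1}\cdots s_{\alpha_k}.$$
Its weight is the sum of the weights of its monomials, the letter $0$ having weight zero.

Suppose that $\varepsilon<1$ and $1\le b\le\varepsilon^{-1/(3r)}$. Then $b\le\tau^{-1/3}$. Since $\deg M\le\operatorname{wt}M+1$ in $\mathcal P$, the number $\mu=\tau^{1/3}$ satisfies
$$\operatorname{size}M\le\mu^{\operatorname{wt}M}\ \text{ if }\operatorname{wt}M\ge1,\qquad \varepsilon\ge\mu^{3r}.\tag{3.3}$$

**Definition 3.3.** A set of words *covers the unstable zeros* if, for every $\hat u\in\hat U$, the vectors $f_W(0,\hat u)$ together with $\mathbb S$ span $\mathbb R^n$. The *authority* $\mathsf a(\varepsilon,b)$ is the largest $s$ such that the words of size at least $s$ cover the unstable zeros. If there is no unstable zero, set $\mathsf a=\infty$.

Note that $[f_0,g](0)=-Ag(0)$ and that $\xi_1$ has size $\varepsilon$. Lemma 3.2 therefore gives $\mathsf a\ge\varepsilon$. By (3.3), only finitely many sizes are at least $\varepsilon$, so $\mathsf a$ is well defined. Step 2 of Proposition 4.2 shows that finitely many brackets suffice to compute it.

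**Theorem 3.4.** *Let Assumption 2.1 hold, let $\delta$ be sufficiently small, and suppose that there is an unstable zero or that $d<r$. There is $\varepsilon_0>0$ such that*
$$\rho^*(\varepsilon,b)\asymp\min\big\{\varepsilon^{1-d/r}b^{d/r},\ \mathsf a(\varepsilon,b)\big\}\tag{3.4}$$
*uniformly for $0<\varepsilon\le\varepsilon_0$ and $1\le b\le\varepsilon^{-1/(3r)}$. A causal interface achieves the lower bound.*

In the excluded case, the choice $\xi_{r+1}=-D_r\dot{\hat u}$ tracks exactly for small $\rho$.

**Corollary 3.5.** *In the setting of Theorem 3.4, let $\kappa\in\{0,\dots,r\}$ be the least integer such that the words of weight at most $\kappa$ cover the unstable zeros. For fixed $b\ge1$, with constants depending on $b$,*
$$\varepsilon^*(\rho,b)\asymp\rho^{\,r/\max\{\kappa,\,r-d\}}\qquad(\rho\to0).$$

**Proof.** A word of weight $j$ has size between $\tau^j$ and $(b^2\tau)^j$. Hence $\mathsf a\asymp\tau^\kappa$ if there is an unstable zero, and $\kappa=0$ otherwise. The first term in (3.4) is $b\tau^{r-d}$. Solving for $\varepsilon$ gives the claim. ∎

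For linear systems with an unstable zero, $\mathsf a=\varepsilon$. The proportional bound of Huang et al. (2026) is thus optimal in order for such systems. Section 6 shows that nonlinear systems can do better.

The second result places no upper restriction on $b$. For multi-indices $|\gamma|\ge2$, put
$$g_\gamma(\eta,\hat u)=\partial_{\xi_r}^\gamma q(0,\eta,\hat u)/\gamma!\,.$$
Let $L(\hat u)$ be the value at $\eta=0$ of the Lie algebra generated by $f_0$ and the $g_\gamma$.

**Theorem 3.6.** *Let Assumption 2.1 hold with $r\ge2$ and $d\ge r-1$, and let $\delta$ be sufficiently small. Suppose that $\tilde q\equiv0$ and that $q$ is analytic in $(\xi,\eta)$.*

*(a) If $L(\hat u)+\mathbb S=\mathbb R^n$ for all $\hat u\in\hat U$, there is $\rho_0>0$ such that, for every sufficiently large $b$, a causal interface achieves precision $b^{1-r}$ at rate $\rho_0$.*

*(b) Otherwise, $\varepsilon^*(\rho,b)\ge c\rho^{r-1}$ for all $\rho\le\delta$ and all $b$.*

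## 4. Hierarchical control at the optimal rate

The interface has two loops. A fast loop shapes oscillations of $e$ so that the monomials $M_\alpha$ have requested averages. A slow loop uses these averages as inputs to (3.1).

Put $\bar\xi_i=\xi_i/(b\tau^{r+1-i})$ and $\bar\rho=\rho\tau^d/\varepsilon$. In the time $t/\tau$, (2.3) reads
$$\bar\xi_i'=\bar\xi_{i+1}+\tau^iD_i\dot{\hat u}/\varepsilon.\tag{4.1}$$
The last term vanishes for $i<d$ and is $O(\bar\rho\tau^{i-d})$ otherwise.

**Lemma 4.1.** *Let $M_1,\dots,M_\ell\in\mathcal P$ be any monomials independent modulo $\mathsf T\mathcal Q$. There is a simplex $\Delta\subseteq[-1,1]^\ell$ with nonempty interior for which the following holds. Let $b\ge1$, $\tau\le1$, $\bar\rho\le c$, and $\xi(0)=0$. Suppose that a measurable request $v:[k,k+1]\to\Delta$ is issued at each integer time $k$. While the state is in $\mathcal N$, a causal feedback ensures that $\|u\|\le b$, that $\|\bar\xi_i\|\le1$ for $i\le r+1$, and that $\tilde v_\alpha=M_\alpha/s_\alpha$ satisfies*
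$$|\tilde v_\alpha|\le1,\qquad\Big\|\int_k^t(\tilde v-v)\Big\|\le C(\tau+\bar\rho)\quad(k\le t\le k+1).$$

**Proof.** Call $Y\in C_c^\infty((0,1);\mathbb R^m)$ a *pulse* if $\|Y^{(j)}\|\le c_0/2$ for $j\le r$. Its moment vector has entries $\int_0^1M_\alpha(Y,\dots,Y^{(r)})$.

These vectors span $\mathbb R^\ell$. Otherwise, by scaling $Y$, some nonzero combination $M$ of the $M_\alpha$, homogeneous in degree, integrates to zero along every test function. Its Euler–Lagrange expression $\mathcal E(M)$ then vanishes. Euler's identity and integration by parts give
$$(\deg M)M=\sum_i(\partial M/\partial\xi_i)\xi_i=\mathcal E(M)\xi_1+\mathsf TQ=\mathsf TQ$$
for a polynomial $Q$ in $\xi_1,\xi_2,\dots$. As $M$ contains no variable beyond $\xi_{r+1}$, we have $Q\in\mathcal Q$. This contradicts independence.

Choose $\ell$ pulses with independent moments, add the zero pulse, and let $\Delta$ be the convex hull of their moments. Divide $[k,k+1]$ into slots of length $\tau$, and play zero on the incomplete last slot. The *deficit* of a pulse is the integral from $k$ of its barycentric coordinate in $v$, minus the time already given to it. In each slot, play a pulse of largest deficit. The deficits sum to zero and never fall below $-\tau$, so they are $O(\tau)$.

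This defines a smooth reference $Y$ in the time $t/\tau$. Apply
$$\bar\xi_{r+1}=Y^{(r)}+K_0\big(\bar\xi-(Y,\dots,Y^{(r-1)})\big),$$
where $K_0$ stabilizes the integrator chain. By (4.1), $\bar\xi_i-Y^{(i-1)}=O(\bar\rho)$ for $i\le r+1$. The claims follow from (2.5) and $\tilde v_\alpha=M_\alpha(\bar\xi_1,\dots,\bar\xi_{r+1})$. ∎

The origin is only a vertex of $\Delta$, and some unstable directions may be reached only through brackets of very different sizes. The slow loop therefore perturbs a fixed nonconstant request in the interior of $\Delta$.

**Proposition 4.2.** *Fix smooth fields $f_1,\dots,f_\ell$, a simplex $\Delta$ as above, and an integer $N\ge1$. There are $c_1,C>0$ with the following property. Suppose that $0<s_\alpha\le\mu\le c_1$ for $\alpha\ge1$, that $\mu^N\le\Lambda\le\mu$, and that the words of size at least $\Lambda$ cover the unstable zeros. Consider*
$$\dot\zeta=f_0(\zeta,\hat u)+\sum_{\alpha\ge1} s_\alpha\tilde v_\alpha f_\alpha(\zeta,\hat u)+w.\tag{4.2}$$
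*Given $\hat u(0)$, one can choose $\zeta(0)$, and choose each request $v:[k,k+1]\to\Delta$ from $(\tilde v,\hat u,w)|_{[0,k]}$, so that $\|\zeta\|\le C\mu$ for as long as*
$$|\tilde v_\alpha|\le1,\qquad\Big\|\int_{\lfloor t\rfloor}^t(\tilde v-v)\Big\|\le c_1,\qquad\|w\|,\|\dot{\hat u}\|\le c_1\Lambda.\tag{4.3}$$

**Proof.** *Step 1: bounded solutions.* Consider data $\mathcal D=(\tilde v,\hat u,w)$ on $[0,\infty)$ with $|\tilde v_\alpha|\le1$ and $\|w\|,\|\dot{\hat u}\|\le\Lambda$. The right side of (4.2) is $A(\hat u)\zeta$ plus a term of size $O(\mu+\|\zeta\|^2)$ whose $\zeta$-derivative is $O(\mu+\|\zeta\|)$.

Integrate the stable component forward and the unstable component backward. By (2.4) and the contraction principle, for small $\mu$ there is a unique solution with $\zeta_s(0)=0$ and $\sup\|\zeta\|\le C\mu$. It depends smoothly on $\mathcal D$ in the supremum norm. Put $\Gamma(\mathcal D)=\zeta_u(0)$. If there is no unstable zero, the proof ends here.

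In the same way, each covector $\pi_0$ determines a unique bounded solution $\pi$ of the adjoint equation along $\zeta$ with $\pi_u(0)=\pi_0$. Applying this construction from each starting time gives
$$\|\pi_s\|\le C\mu\|\pi\|,\qquad\|\pi(t)\|\le Ce^{-c(t-t')}\|\pi(t')\|\quad(t\ge t').\tag{4.4}$$
Put $\psi_W=s_W\pi f_W(\zeta,\hat u)$ and $\psi=(\psi_1,\dots,\psi_\ell)$. For a variation $(\tilde v_1,\hat u_1,w_1)$ of the data, pairing $\pi$ with the variational equation gives
$$\pi_0\,\mathrm d\Gamma=-\int_0^\infty\Big(\psi\cdot\tilde v_1+O\big(\|\pi\|(\|\hat u_1\|+\|w_1\|)\big)\Big)dt.\tag{4.5}$$
Direct differentiation gives
$$\dot\psi_W=\psi_{0W}+\sum_{\alpha\ge1}\tilde v_\alpha\psi_{\alpha W}+O_W\big(\|\pi\|(\|w\|+\|\dot{\hat u}\|)\big).\tag{4.6}$$

*Step 2: finitely many words suffice.* Since $f_0(0,\hat u)=0$, the operator $[f_0,\cdot]$ acts on the $2N$-jets of vector fields at $0$. Let $n_*$ be the dimension of this jet space. Let $\mathcal W$ be the finite set of words with at most $N$ nonzero letters and no run of $n_*$ zeros.

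The Cayley–Hamilton theorem shortens any such run, with an error vanishing to order $2N+1$. A further bracket with $f_0$ preserves this order, and any other bracket lowers it by at most one. Hence, if $W$ has at most $N$ nonzero letters, then up to $O(\|\zeta\|^{N+1})$ the field $f_W$ is a combination of brackets from $\mathcal W$ of the same size, with bounded coefficients. Every other word has size below $\mu^N\le\Lambda$. Consequently, for every word,
$$|\psi_W|+|\dot\psi_W|\le C_W\mathsf n,\qquad\text{where }\ \mathsf n=\Lambda\|\pi\|+\sum_{W'\in\mathcal W}|\psi_{W'}|.\tag{4.7}$$
In particular $|\dot{\mathsf n}|\le C\mathsf n$, so $\mathsf n$ changes by a bounded factor on unit intervals.

It also follows that the words in $\mathcal W$ of size at least $\Lambda$ cover the unstable zeros. By compactness of $\hat U$, they satisfy $\sum|\pi f_W(0,\hat u)|\ge c\|\pi\|$ when $\pi_s=0$. The constant is uniform because $\mathcal W$ has finitely many subsets. For small $\mu$, (4.4) and $\|\zeta\|\le C\mu$ then give
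$$\mathsf n\le C\sum_{W\in\mathcal W}|\psi_W|.\tag{4.8}$$

*Step 3: a request that excites every bracket.* Choose distinct $t_j\in(0,1)$ and indices $\alpha(j)$ such that $\{t_j:\alpha(j)=\alpha\}$ is dense for each $\alpha\in\{1,\dots,\ell\}$. Let $v^0$ be the 1-periodic extension of
$$\bar v+c\sum_j2^{-j}\,\mathbf e_{\alpha(j)}\mathbf 1_{\{t>t_j\}},$$
where the $\mathbf e_\alpha$ are coordinate vectors. Choose $\bar v$ and $c$ so that the values lie in a compact subset of $\operatorname{int}\Delta$.

We claim that some $\beta>0$ has the following property. If $w=0$, $\hat u$ is constant, and $\|\tilde v-v^0\|\le\beta$ on $[k,k+1]$, then
$$\int_k^{k+1}\|\psi\|^2\,dt\ge\beta\,\mathsf n(k)^2.\tag{4.9}$$

Otherwise, take counterexamples with $\beta\to0$, allowing $s_\alpha,\mu,\Lambda$ to vary. Shift them to $[0,1]$ and normalize $\mathsf n(0)=1$. By (4.7) and a diagonal argument, every $\psi_W$ converges uniformly, along a subsequence, to a continuous $\bar\psi_W$. Moreover $\bar\psi_\alpha=0$ for $\alpha\ge1$. If $\bar\psi_W\equiv0$, then (4.6) gives
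$$\bar\psi_{0W}+\sum_{\alpha\ge1} v^0_\alpha\bar\psi_{\alpha W}=0\quad\text{a.e.}$$
Comparing the one-sided limits at $t_j$ shows that $\bar\psi_{\alpha(j)W}(t_j)=0$. By density every $\bar\psi_{\alpha W}$ vanishes, and then so does $\bar\psi_{0W}$. By induction all $\bar\psi_W$ vanish, contrary to (4.8).

Decrease $\beta$ so that the $\beta$-neighborhood of the range of $v^0$ lies in $\Delta$.

*Step 4: causal replanning.* At time $k$, let $\mathcal D_k$ agree with the recorded data on $[0,k]$. After $k$, let it be $(v^0+\nu_k,\hat u(k),0)$, where $\nu_k\in C([k,k+1];\mathbb R^\ell)$ is extended by zero. We maintain
$$\|\nu_k\|_\infty\le\beta,\qquad\Gamma(\mathcal D_k)=\zeta_u(0),\tag{4.10}$$
and issue the request $v=v^0+\nu_k$. Start with $\nu_0=0$ and $\zeta(0)=(0,\Gamma(\mathcal D_0))$.

Under (4.10), the actual trajectory agrees on $[0,k]$ with the bounded solution for $\mathcal D_k$. Thus $\|\zeta(k)\|\le C\mu$, and Gronwall's inequality gives a bound of the same order on $[k,k+1]$.

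It remains to choose $\nu_{k+1}$. Let $\mathcal D'$ be $\mathcal D_{k+1}$ with zero correction. For $\theta\in[0,1]$ and $\nu\in C([k+1,k+2];\mathbb R^\ell)$ with $\|\nu\|_\infty<\beta$, consider
$$\mathcal D(\theta,\nu)=(1-\theta)\mathcal D_k+\theta\mathcal D'+(\nu,0,0).$$
The difference $\mathcal D'-\mathcal D_k$ vanishes before $k$. Its first component is $\tilde v-v$ on $[k,k+1]$ and zero afterwards. Its other components are bounded by $c_1\Lambda$. Integrate by parts in (4.5), and use (4.3), (4.4), and (4.7). For every $\pi_0$, this yields
$$|\pi_0\,\partial_\theta\Gamma|\le Cc_1\,\mathsf n(k+1).\tag{4.11}$$

The function $\psi$ is linear in $\pi_0$. Define the symmetric matrix $\mathcal G$ by $\pi_0\mathcal G\pi_0^{\mathsf T}=\int_{k+1}^{k+2}\|\psi\|^2$. Step 3 applies on this interval, so $\mathcal G\succ0$. At each $(\theta,\nu)$, choose $\pi_0^{\mathsf T}=\mathcal G^{-1}\partial_\theta\Gamma$, and solve
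$$\frac{d\nu}{d\theta}=\psi|_{[k+1,k+2]},\qquad\nu|_{\theta=0}=0.$$
This is a locally Lipschitz differential equation in a Banach space. By (4.5), $\Gamma$ is constant along its solution.

Inequalities (4.9) and (4.11) give $\beta\,\mathsf n(k+1)^2\le Cc_1\mathsf n(k+1)$. Hence $\|d\nu/d\theta\|_\infty\le Cc_1/\beta$, which is at most $\beta/2$ for small $c_1$. The solution therefore reaches $\theta=1$, and its final value is a correction $\nu_{k+1}$ satisfying (4.10). ∎

**Proof of the lower bound in Theorem 3.4.** Let $\Lambda$ be the right side of (3.4), and take $\mu=\tau^{1/3}$, $N=3r$, and $\rho=c'\Lambda$. By (3.3) and the hypothesis of the theorem, $\mu^N\le\Lambda\le\mu$. Also $\bar\rho\le c'$.

Connect Lemma 4.1 to Proposition 4.2, with $w=R+E\dot{\hat u}$. The past of $(\tilde v,\hat u,w)$ is determined by the past of $(z,\hat u,u)$, so the interface is causal. While the state is in $\mathcal N$,
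$$\|w\|\le C(\mu^{3r+1}+\rho)\le C(\mu+c')\Lambda.$$
Thus (4.3) holds if $c'$ and $\varepsilon_0$ are small. Then $\|\xi\|+\|\zeta\|=O(\mu)$, so the state never leaves $\mathcal N$. Lemma 4.1 gives $\|e\|\le\varepsilon$ and $\|u\|\le b$. ∎

**Proof of Theorem 3.6(a).** Put
$$\zeta=\eta-\partial_{\xi_r}q(0,\eta,\hat u)\,\xi_{r-1}-\sum_{i\le r-2}T_i(\hat u)\xi_i,$$
choosing $T_{r-2},\dots,T_1$ in turn so that the linear part has the form (3.2). With $\xi_{<r}=(\xi_1,\dots,\xi_{r-1})$,
$$\dot\zeta=\bar q(\xi_r,\zeta,\hat u)+E\dot{\hat u}+O(\|\xi_{<r}\|).\tag{4.12}$$
Here $\bar q$ is $q|_{\xi_{<r}=0}$ without its term linear in $\xi_r$. Its expansion in $\xi_r$ is $f_0+\sum_{|\gamma|\ge2}\xi_r^\gamma g_\gamma$.

By compactness of $\hat U$, there is $N\ge2$ such that the brackets of $f_0$ and the $g_\gamma$ with $\sum|\gamma|\le N$ cover the unstable zeros. The monomials $\xi_r^\gamma$, $2\le|\gamma|\le N$, are independent modulo $\mathsf T\mathcal Q$, because a total derivative without $\xi_{r+1}$ is affine in $\xi_r$.

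For a free parameter $\mu$, take $\tau=\mu/b$ and $\varepsilon=b\tau^r=\mu^rb^{1-r}$. Then $\xi_r^\gamma$ has size $\mu^{|\gamma|}$. Put $\Lambda=\mu^N$ and $\rho_0=c'\Lambda$. Since $d\ge r-1$, we have $\bar\rho\le\rho_0/\mu\le c'$. Equation (4.12) has the form (4.2), with
$$\|w\|\le C(\mu^{N+1}+\mu\tau+\rho_0).$$
Fix $\mu$ and $c'$ small. Then (4.3) holds for all large $b$, and the preceding argument applies. ∎

## 5. Limits on every $\varepsilon$-gAAS relation

The first lemma shows that a planner can always excite an unstable zero.

**Lemma 5.1.** *Let $\hat u_0\in\hat U$ and $pA(\hat u_0)=\lambda p$, with $p\neq0$ and $\operatorname{Re}\lambda>0$. Let $\phi$ be a smooth complex function on $\mathcal N$. Every relation with rate $\rho\le1$ contains a trajectory with $\|\hat u-\hat u_0\|\le\rho$ and*
$$\omega:=\limsup_{t\to\infty}|\dot\phi-\lambda\phi-pE_0\dot{\hat u}|\ge c\rho.$$
*The constant $c$ does not depend on $\phi$ or on the relation.*

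**Proof.** By Lemma 3.2, there is $h$ with $\|h\|\le1$, $\hat u_0+h\in\hat U$, and $pE_0h\ne0$. Take a narrow, nonnegative, 1-Lipschitz bump $\varpi$ in $(0,1)$, so that
$$J=pE_0h\int_0^1e^{\lambda(1-t)}\dot\varpi\,dt=\lambda\,pE_0h\int_0^1e^{\lambda(1-t)}\varpi\,dt\ne0.$$

First steer $\hat u$ to $\hat u_0$ and restart the clock. On $[k,k+1]$, play $\hat u=\hat u_0+\iota\rho\,\varpi(t-k)h$, where $\iota\in\{0,1\}$ maximizes $|e^\lambda\phi(k)+\iota\rho J|$. Definition 2.2 continues the trajectory inside the relation at each step.

The number $\Phi=\limsup_k|\phi(k)|$ is finite, and variation of constants gives
$$\Phi\ge\max\{e^{\operatorname{Re}\lambda}\Phi,\ \rho|J|/2\}-e^{\operatorname{Re}\lambda}\omega.$$
The first term of the maximum gives $\Phi\le C\omega$. The second then gives $\rho\le C\omega$. ∎

**Proof of the upper bound in Theorem 3.4.** A relation remains one when its rate is decreased. The right side of (3.4) is at most $\mu=\tau^{1/3}$, so it suffices to consider $\rho\le1$.

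*Step 1: $\bar\rho\le C$.* For $d=r$ this is immediate, because $\bar\rho=\rho/b$. For $d<r$, choose $\hat u_1,\hat u_1+h\in\hat U$, with $\|h\|\le1$, such that $D_d^*h\ne0$. Here $D_d^*$ is the value of $D_d$ at the trim of $\hat u_1$. With $s=t/\tau$, let the planner move to $\hat u_1$ and then play
$$\hat u=\hat u_1+\rho\tau(1-\cos s)h.$$
The function $\Theta=e^{-\mathrm is}\sum_{j=1}^r\mathrm i^{-j}\bar\xi_j$ is bounded in time, and (4.1) gives
$$\Theta'=e^{-\mathrm is}\big(\mathrm i^{-r}\bar\xi_{r+1}-\bar\xi_1\big)+\bar\rho\,e^{-\mathrm is}\sin s\,\big(\mathrm i^{-d}D_d^*h+O(\delta+\tau)\big).$$
The long-time mean of $\Theta'$ is zero. The first term is $O(1)$ by (2.5), and the mean of $e^{-\mathrm is}\sin s$ has modulus $1/2$. Hence $\bar\rho\le C$, that is, $\rho\le C\varepsilon^{1-d/r}b^{d/r}$.

On any trajectory in the relation, the observable chain (4.1) now has output and inputs of size $O(1)$. Thus $\|\bar\xi_i\|\le C$ for all $i$, and
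$$|M_\alpha|\le Cs_\alpha,\qquad\|R\|\le C\mu^{3r+1}.\tag{5.1}$$
It remains to prove $\rho^*\le C\mathsf a$ when there is an unstable zero.

*Step 2: adapted coordinates.* The words of size above $\mathsf a$ do not cover the unstable zeros. Fix $\hat u_0$ at which their values and $\mathbb S$ span a proper subspace. This subspace is $A(\hat u_0)$-invariant. It is therefore annihilated by a left eigenvector $p$, whose eigenvalue $\lambda$ has positive real part.

Freeze $\hat u=\hat u_0$. Go through the brackets of size above $\mathsf a$ in order of decreasing size, keeping those whose values at $0$ are independent of the ones already kept. Complete them to a frame $Z_1,\dots,Z_n$ by constant fields, to which we assign size $\mathsf a$. Denote the sizes by $\sigma_1\ge\dots\ge\sigma_n$, and define coordinates $\chi$ by
$$\zeta=e^{\chi_nZ_n}\circ\dots\circ e^{\chi_1Z_1}(0).$$
At the origin, $\partial_\chi^\gamma$ equals $Z^\gamma=Z_1^{\gamma_1}\cdots Z_n^{\gamma_n}$.

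These choices depend on $(\varepsilon,b)$ only through the ordering of finitely many sizes. Only finitely many charts and covectors therefore occur, and the constants below are uniform. We take $\delta$ small enough for all these charts.

We claim that a product of brackets of total size $s>\mathsf a$, viewed as a differential operator evaluated at $0$, is a combination of the $\partial_\chi^\gamma|_0$ with $\sigma^\gamma\ge s$. Use induction on the number of factors. By the Jacobi identity, exchanging adjacent factors changes the product by shorter products of the same total size. The leftmost factor matters only through its value at $0$, so it can be replaced by a combination of fields $Z_i$ of at least its size. Bring each factor to the left in turn, replace it, and finally sort the factors. This proves the claim.

It follows that, for $\alpha=0,\dots,\ell$,
$$\partial_\chi^\gamma(f_\alpha\chi_i)(0)=Z^\gamma f_\alpha\chi_i(0)=0\qquad\text{if }s_\alpha\sigma^\gamma>\sigma_i.\tag{5.2}$$
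For $\alpha=0$, first move $f_0$ to the left, where it vanishes at the origin. The commutators $[f_0,Z_j]$ that arise are brackets of size $\sigma_j$.

*Step 3: every trajectory approaches a box.* Suppose that a relation has rate $\rho=K\mathsf a$, with $K\ge1$ fixed. Consider a trajectory in it with $\|\hat u-\hat u_0\|\le\rho$. All estimates below hold for large $t$, and only the constants in $O_K$ depend on $K$.

By (3.1) and (5.1), $\dot\zeta=A(\hat u_0)\zeta+O(\delta\|\zeta\|+\mu+\rho)$. Hence $\|\zeta\|=O_K(\mu)$ by (2.1). Expand (3.1) to degree $3r$ in $\chi$, freeze $\hat u$ in the fields, and replace the coefficient of $\dot{\hat u}$ by its value at the trim. The errors are $O_K(\mu^{3r+1}+\mu\rho)=O_K(\mu\mathsf a)$. Therefore
$$\dot\chi=\tilde A\chi+\tilde E\dot{\hat u}+g+O_K(\mu\mathsf a),\tag{5.3}$$
where $\tilde A$ and $\tilde E$ represent $A(\hat u_0)$ and $E_0$ in the basis $Z_i(0)$.

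By (5.2), $\tilde A_{ij}=0$ when $\sigma_j>\sigma_i$. Also, $|g_i|$ is bounded by finitely many terms $Cs_\alpha|\chi^\gamma|$ with $s_\alpha\sigma^\gamma\le\sigma_i$, where $|\gamma|\ge2$ if $\alpha=0$.

We show that, for $\varepsilon$ small depending on $K$,
$$|\chi_j|\le C(\sigma_j+\rho).\tag{5.4}$$
Any term of $g_i$ whose variables satisfy (5.4) is at most $C\sigma_i+O_K(\mu\mathsf a)$, as one sees by expanding the product.

Let $\sigma_*$ be one of the sizes, and suppose that (5.4) is known whenever $\sigma_j>\sigma_*$. In (5.3), the linear part for $\chi_*=(\chi_i)_{\sigma_i\le\sigma_*}$ is a diagonal block of the block-triangular matrix $\tilde A$, so it is hyperbolic. Terms of $g$ that contain a component of $\chi_*$ are $O_K(\mu)\|\chi_*\|$. By (2.1),
$$\limsup\|\chi_*\|\le C(\sigma_*+\rho)+O_K(\mu)\big(\mathsf a+\limsup\|\chi_*\|\big).$$
For small $\mu$, this gives (5.4) for $\sigma_j=\sigma_*$. Induction over decreasing sizes proves (5.4).

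*Step 4: the contradiction.* Put $\phi=\sum_i(pZ_i(0))\chi_i$. By the choice of $p$, only indices with $\sigma_i=\mathsf a$ occur. Equations (5.3) and (5.4) give
$$\limsup|\dot\phi-\lambda\phi-pE_0\dot{\hat u}|\le C\mathsf a+O_K(\mu\mathsf a).$$
Lemma 5.1 now yields $K\le C+O_K(\mu)$. This is false if $K$ is first chosen large and $\varepsilon_0$ is then chosen small. Hence $\rho^*\le K\mathsf a$. ∎

**Proof of Theorem 3.6(b).** Choose $\hat u_0$ at which the invariant subspace $L(\hat u_0)+\mathbb S$ is proper. Let $p$ be a left eigenvector annihilating it, with eigenvalue $\lambda$, so that $\operatorname{Re}\lambda>0$.

Nagano's theorem states that a Lie algebra of analytic vector fields has a local integral manifold through each point, whose tangent spaces are the values of the algebra. Write the manifold through $0$ as $\{\chi(\zeta)=0\}$, where $\chi$ is a submersion. By analyticity, $\bar q(\xi_r,\cdot,\hat u_0)$ is tangent to it for all small $\xi_r$.

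Consider a relation with $\rho\le\delta$ and, without loss of generality, $\varepsilon\le1$. Since $d\ge r-1$, we have $\xi_i=e^{(i-1)}$ for $i<r$. Moreover, $e^{(r-1)}=\xi_r+D_{r-1}\dot{\hat u}$ is bounded independently of $b$. The Landau–Kolmogorov inequality on the half-line gives
$$\|e^{(j)}\|_\infty\le C\varepsilon^{1-j/(r-1)}\quad(j\le r-2),\qquad\text{so}\quad\|\xi_{<r}\|\le C\varepsilon^{1/(r-1)}.$$

When $\|\hat u-\hat u_0\|\le\rho$, tangency and (4.12) give
$$\dot\chi=\tilde A\chi+\partial\chi(0)E_0\dot{\hat u}+O\big(\delta\|\chi\|+\delta\rho+\varepsilon^{1/(r-1)}\big),$$
where $\tilde A$ is the hyperbolic map induced on $\mathbb R^n/L(\hat u_0)$. By (2.1), $\limsup\|\chi\|\le C(\rho+\varepsilon^{1/(r-1)})$.

Write $p=\tilde p\,\partial\chi(0)$, and apply Lemma 5.1 to $\phi=\tilde p\chi$. It gives $\rho\le C(\delta\rho+\varepsilon^{1/(r-1)})$. For small $\delta$, this is $\varepsilon\ge c\rho^{r-1}$. ∎

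## 6. Case study

In each case the abstraction is $\dot{\hat y}=\hat u$. The plants are translation invariant and have stabilizable linearizations without imaginary zeros, so Assumption 2.1 holds after scaling the input.

**Pendulum on a track.** For (2.6), $r=d=2$. Take $\eta=(\varphi,\ \dot\varphi+\xi_2\cos(\varphi+\vartheta))$. Then $\tilde q=0$, the function $q$ is quadratic in $\xi_2$, and
$$f_0=(\eta_2,\ \sin\eta_1),\qquad g_2=\big(0,\ \tfrac12\sin2(\eta_1+\vartheta)\big).$$
The stable subspace is spanned by $(1,-1)$.

If $\vartheta=0$, both fields vanish at the origin, so $L=0$. Theorem 3.6(b) gives $\varepsilon^*\ge c\rho$ for $\rho\le\delta$ and every $b$.

If $\vartheta>0$, then $g_2(0)\notin\mathbb S$. The monomial $\xi_2^2$ has the largest size, namely $b^2\tau^2=b\varepsilon$. Hence $\rho^*\asymp b\varepsilon$ in the range of Theorem 3.4. Theorem 3.6(a) gives precision $1/b$ at a fixed rate for large $b$.

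**Planar VTOL aircraft.** Consider the model of Hauser et al. (1992), with coupling $l>0$ and no sign constraint on the inputs:
$$\ddot y_1=-u_1\sin\varphi+lu_2\cos\varphi,\quad\ddot y_2=u_1\cos\varphi+lu_2\sin\varphi-1,\quad\ddot\varphi=u_2.$$
Put $\mathbf n=(\cos\varphi,\sin\varphi)$, $\mathbf n^\perp=(-\sin\varphi,\cos\varphi)$, and $\eta=(\varphi,\ l\dot\varphi-\mathbf n\cdot\xi_2)$. Then
$$\dot\eta_1=\frac{\eta_2+\mathbf n\cdot\xi_2}{l},\qquad\dot\eta_2=\sin\eta_1-(\mathbf n^\perp\!\cdot\xi_2)\,\dot\eta_1+\mathbf n\cdot\dot{\hat u}.$$
The zeros are $\pm l^{-1/2}$, and $g_{(1,1)}(0)=(0,-1/l)\notin\mathbb S$. By Theorem 3.6(a), the aircraft can follow every plan of a fixed small rate causally and with arbitrary precision. By Theorem 3.6(b), its linearization cannot do so within $\mathcal N$.

**A fractional exponent.** Consider
$$y^{(5)}=u,\qquad\dot x_1=-x_1+(y^{(4)})^2,\qquad\dot x_2=x_2+\dot y+x_1^2.$$
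Here $r=5$ and $d=2$. With $\zeta=(x_1,\ x_2+\hat u-\xi_1)$,
$$\dot\zeta_1=-\zeta_1+\xi_5^2,\qquad\dot\zeta_2=\zeta_2+\zeta_1^2+\xi_1+\dot{\hat u}.$$
The field $f_1=(1,0)$ has weight $2$, and its iterated brackets with $f_0$ lie in $\mathbb S$ at the origin. However, $[f_1,[f_0,f_1]]=(0,-2)$. Thus $\kappa=4$, and $\varepsilon^*\asymp\rho^{5/4}$ for fixed $b$.

Replacing $x_1^2$ by $(y^{(4)})^2$ gives $\kappa=2$ and $\varepsilon^*\asymp\rho^{5/3}$, the same order as for a minimum-phase plant. Both systems have the same linearization, for which $\varepsilon^*\asymp\rho$.

## 7. Conclusion

Under Assumption 2.1, and in the range of Theorem 3.4, the optimal rate of an $\varepsilon$-gAAS relation near the trims is determined up to constants by two relative degrees and finitely many Lie brackets. For the analytic class of Theorem 3.6, a bracket condition decides whether unstable zeros limit the precision once the actuator is strong enough.

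The results are local, and their constants are not explicit. The interface uses the model, the full state, and high-frequency inputs. Zeros on the imaginary axis, unequal relative degrees, and discontinuous abstract inputs are not covered.

## References

Bellaïche, A. (1996). The tangent space in sub-Riemannian geometry. In *Sub-Riemannian Geometry*, 1–78. Birkhäuser.

Bellman, R., Bentsman, J., and Meerkov, S.M. (1985). On vibrational stabilizability of nonlinear systems. *J. Optim. Theory Appl.*, 46(4).

Bianchini, R.M. and Stefani, G. (1990). Graded approximations and controllability along a trajectory. *SIAM J. Control Optim.*, 28(4), 903–924.

Bressan, A. and Rampazzo, F. (2010). Moving constraints as stabilizing controls in classical mechanics. *Arch. Ration. Mech. Anal.*, 196, 97–141.

Coron, J.-M. (1992). Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems*, 5, 295–312.

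Devasia, S., Chen, D., and Paden, B. (1996). Nonlinear inversion-based output tracking. *IEEE Trans. Automat. Control*, 41(7), 930–942.

Fliess, M., Lévine, J., Martin, P., and Rouchon, P. (1995). Flatness and defect of non-linear systems: introductory theory and examples. *Int. J. Control*, 61(6), 1327–1361.

Girard, A. and Pappas, G.J. (2009). Hierarchical control system design using approximate simulation. *Automatica*, 45(2), 566–571.

Hauser, J., Sastry, S., and Meyer, G. (1992). Nonlinear control design for slightly non-minimum phase systems: application to V/STOL aircraft. *Automatica*, 28(4), 665–679.

Herbert, S.L., Chen, M., Han, S., Bansal, S., Fisac, J.F., and Tomlin, C.J. (2017). FaSTrack: a modular framework for fast and guaranteed safe motion planning. In *Proc. IEEE CDC*, 1517–1522.

Huang, Z., Li, S., Arcak, M., Zamani, M., and Zhong, B. (2026). Hierarchical control for continuous-time systems via general approximate alternating simulation relations. arXiv:2604.28108.

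Isidori, A. (1995). *Nonlinear Control Systems*, 3rd ed. Springer.

Li, W., Kurtz, V., Antsaklis, P.J., and Lin, H. (2026). Certified hierarchical planning and tracking: a learning-based approach. arXiv:2611.16982.

Martínez, S., Cortés, J., and Bullo, F. (2003). Analysis and design of oscillatory control systems. *IEEE Trans. Automat. Control*, 48(7), 1164–1177.

Nagano, T. (1966). Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan*, 18, 398–404.

Niu, Z., Girard, A., and Scarciotti, G. (2026). Approximate simulation-based hierarchical control of nonlinear systems. arXiv:2604.20509.

Qiu, L. and Davison, E.J. (1993). Performance limitations of non-minimum phase systems in the servomechanism problem. *Automatica*, 29(2), 337–349.

Seron, M.M., Braslavsky, J.H., Kokotović, P.V., and Mayne, D.Q. (1999). Feedback limitations in nonlinear systems: from Bode integrals to cheap control. *IEEE Trans. Automat. Control*, 44(4), 829–833.

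Smith, S.W., Yin, H., and Arcak, M. (2019). Continuous abstraction of nonlinear systems using sum-of-squares programming. In *Proc. IEEE CDC*, 8093–8098.

Sontag, E.D. (1992). Universal nonsingular controls. *Systems Control Lett.*, 19(3), 221–224.

Sussmann, H.J. (1993). A continuation method for nonholonomic path-finding problems. In *Proc. IEEE CDC*.

Wang, W., Tan, Y., and Pu, Y. (2026). Model-free output tracking of nonlinear systems via high-frequency dither. arXiv:2611.36968.

Zhong, B., Arcak, M., and Zamani, M. (2024). Hierarchical control for cyber-physical systems via general approximate alternating simulation relations. *IFAC-PapersOnLine*, 58(11), 13–18.
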